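# The Parking Permit Problem by Counting

Claude

*Autonomous unpublished manuscript*

**Abstract**

Meyerson proved that the parking permit problem with $K$ permit types has worst-case competitive ratio $\Theta(K)$ for deterministic algorithms, and $\Theta(\log K)$ for randomized algorithms against an oblivious adversary. We give a short self-contained proof. Both upper bounds come from one counting argument, with no linear program and no rounding. The randomized lower bound uses one independent coin for each gap between driving days, and needs no recurrence.

## 1 Introduction

In the parking permit problem, a commuter learns each morning whether she has to drive, and must hold a valid permit whenever she does. There are $K$ types of permit, each with a price and a duration. Meyerson [6] introduced the problem and determined its worst-case competitive ratio up to constant factors: $\Theta(K)$ without randomization, and $\Theta(\log K)$ with randomization against an oblivious adversary. This paper gives a simpler proof of all four bounds.

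Meyerson's randomized algorithm is built in stages. He spaces out the prices, confines permits to nested intervals, maintains a fractional solution by the multiplicative updates of online set cover [1], and rounds that solution online. Coester and Turoczy [4] recently removed the first two stages, working in the primal-dual framework of [3]. They showed that the deterministic ratio is exactly $K$ and that the randomized ratio is $\ln K+\ln\ln K+O(1)$. Their randomized upper bound uses a fractional algorithm with exponential updates, an induction to bound the dual solution, and a rounding lemma proved by a second induction.

Our algorithm buys whole permits for $N$ imaginary drivers who share one schedule, and imitates one driver chosen at random. It saves towards each type of permit at a rate of one plus the number of drivers holding that type. A few lines of counting give the ratio $(1+\frac{K-1}{N})H_N$, where $H_N=1+\frac12+\dots+\frac1N$. Taking $N=1$ gives the deterministic bound, and taking $N=K$ gives the randomized one.

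The saving rule is a discrete counterpart of the update in [4], where the idea of pooling all valid permits of one type appears. For $N=1$ it pays equally towards every option, as in [2], and is close to the deterministic algorithm of [4]. Algorithms that make only a bounded initial random choice go back to [8], and Cosson and Massoulié [5] view them as teams of deterministic agents.

The randomized lower bounds of [6] and [4] both proceed by induction on the number of types. Meyerson generates the schedule by a branching process and estimates a recurrence for the offline cost. Coester and Turoczy reduce to nested intervals, solve a differential equation for each added type, and estimate the resulting recurrence. We keep Meyerson's idea of a random schedule on which no permit is a bargain in expectation. However, we fix the number of driving days and randomize only the gaps between them. Each driving day then has $K$ independent chances of being cheap for the offline solution, and a single product replaces the recurrence.

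For the deterministic lower bound, the adversary and the averaging over single-type solutions are Meyerson's. The geometric price list is that of [4]; see also [7]. We add only a direct way of counting, which gives the sharp constant without induction or case analysis.

The competitive ratios themselves are not new. We recover the sharper bounds of [4] except for the $\ln\ln K$ term of the randomized lower bound, where we obtain only $(1-o(1))\ln K$. We do not revisit Meyerson's separate result on the restricted class of memoryless algorithms.

## 2 Problem Definition and Main Theorem

A *price list* consists of $K$ permit types. Type $k$ has a cost $C_k>0$ and a positive integer duration $D_k$. A permit of this type bought on day $t$ is valid on days $t,\dots,t+D_k-1$. A *schedule* is a finite set of driving days, each of which must be covered by a valid permit. An online algorithm learns on day $t$ whether $t$ is a driving day, and may then buy permits.

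We write $ALG$ for the algorithm's cost and $OPT$ for the least cost of covering the schedule. The algorithm is *$\alpha$-competitive* if $E[ALG]\le\alpha\,OPT+\beta$ for every schedule fixed in advance, where $\beta$ does not depend on the schedule. Our upper bounds have $\beta=0$, and our lower bounds allow any $\beta$.

**Theorem 2.1.** *Let $K\ge1$.*

1. *Every price list with $K$ types admits a deterministic $K$-competitive algorithm and a randomized $2H_K$-competitive algorithm.*
2. *For every $\alpha<K$, some price list with $K$ types admits no deterministic $\alpha$-competitive algorithm.*
3. *If $K\ge16$, some price list with $K$ types admits no randomized $\alpha$-competitive algorithm with $\alpha<\frac14\lfloor\log_4K\rfloor$.*

Part 1 is proved in Theorems 3.1 and 4.1, part 2 in Theorem 3.2, and part 3 in Theorem 4.4.

In the lower bounds we may assume that the algorithm is *lazy*: it buys exactly one permit on each driving day that is not yet covered, and nothing else. To see this, simulate a given algorithm $A$. Whenever a permit is needed, buy a fresh copy of one of $A$'s currently valid permits. The copy expires no earlier than the original, so no permit of $A$ is copied twice and the cost does not increase.

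## 3 A Deterministic Approach

### 3.1 The Online Algorithm

We serve $N$ drivers, each of whom needs her own valid permit on every driving day. For each type $k$ we keep a savings account, which starts empty and is *full* when it holds $C_k$ dollars. Balances carry over from day to day. At any moment, $n_k$ denotes the number of drivers holding a valid permit of type $k$.

On a driving day, repeat the following for as long as some driver has no valid permit, breaking ties by lowest index.

- If some account $k$ is full, empty it to buy a type $k$ permit for one such driver.
- Otherwise, run a *meter* until some account is full. Per unit of meter time, deposit $1+n_k$ dollars in account $k$, for every $k$.

Meter time is only a bookkeeping device: the whole loop takes place within one day. At least every second step serves a driver, so the loop ends.

**Theorem 3.1.** *The $N$ drivers together pay at most $(K+N-1)H_N\cdot OPT$, where $OPT$ is the optimum for a single driver. In particular, for $N=1$ the algorithm is $K$-competitive.*

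*Proof.* No driver holds two valid permits, and while the meter runs some driver holds none. Money is therefore deposited at total rate $\sum_k(1+n_k)\le K+N-1$. All purchases are paid from deposits, so it suffices to show that the total meter time is at most $H_N\cdot OPT$.

Consider the $D_k$ days covered by a type $k$ permit of the optimum. Every type $k$ permit that we buy during this period stays valid to the end of the period. While we have bought exactly $j$ of them, account $k$ grows at rate at least $j+1$ and is not emptied, so the meter runs for at most $C_k/(j+1)$. If $j$ reaches $N$, every driver is covered for the rest of the period. The meter time during the period is thus at most

$$C_k\left(1+\frac12+\dots+\frac1N\right)=H_NC_k .$$

The meter runs only on driving days, and the optimum's permits cover all of these. Summing over those permits completes the proof. □

### 3.2 Deterministic Lower Bound

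Fix an integer $B\ge2$, and let $C_k=B^k$ and $D_k=B^{2k}$ for $1\le k\le K$.

**Theorem 3.2.** *On this price list, every deterministic $\alpha$-competitive algorithm has $\alpha\ge\frac{B-1}{B+1}K$. This bound tends to $K$ as $B\to\infty$.*

*Proof.* Take the algorithm to be lazy. Drive on each day that begins without a valid permit, stopping after $n$ driving days. If the algorithm buys type $j_i$ on the $i$th driving day, the next driving day comes $D_{j_i}$ days later. The algorithm pays $ALG=\sum_iC_{j_i}\ge n$.

Fix a type $k$. Cut the calendar into periods of $D_k$ days with a uniformly random offset, and use one type $k$ permit for each period containing a driving day. Two days at distance $D_j$ fall in different periods with probability $\min(1,D_j/D_k)$. Taking the expected cost of this solution gives

$$OPT\le C_k+\sum_iC_k\min\left(1,\frac{D_{j_i}}{D_k}\right)=C_k+\sum_iC_{j_i}B^{-|k-j_i|}.$$

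Summing over $k$ and using $\sum_{r\in\mathbb Z}B^{-|r|}=\frac{B+1}{B-1}$, we get

$$K\cdot OPT\le\sum_kC_k+\frac{B+1}{B-1}\,ALG .$$

Since $ALG\ge n$, the theorem follows on letting $n\to\infty$. □

## 4 A Randomized Approach

### 4.1 The Online Algorithm

Before the first day, choose one of the $N$ drivers uniformly at random. Simulate the algorithm of Section 3.1, and buy exactly the permits that the chosen driver receives.

**Theorem 4.1.** *This algorithm is $(1+\frac{K-1}{N})H_N$-competitive. In particular, for $N=K$ it is $2H_K$-competitive.*

*Proof.* The chosen driver is covered on every driving day. Her expected cost is $1/N$ of the total bounded in Theorem 3.1. □

For $K\ge2$, taking $N=\lceil K\ln K\rceil$ instead gives a ratio of at most $(1+\frac1{\ln K})H_N=\ln K+\ln\ln K+O(1)$, as in [4].

### 4.2 Randomized Lower Bound

Fix an integer $m\ge2$. Put $D_0=1$, and define the permit types $k=1,\dots,K$ by

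$$C_k=m^{k-1},\qquad D_k=m^kD_{k-1}.$$

The schedule has exactly $n$ driving days, where $n$ is a multiple of $m^K$. For each $0\le k\le K$, divide them into *$k$-blocks* of $m^k$ successive driving days. The blocks are nested, and a type $k$ permit costs as many dollars as there are driving days in a $(k-1)$-block.

For $1\le i<n$, gap $i$ is the number of days from the $i$th driving day to the next. Its *level* is the largest $k\le K$ such that $m^{k-1}$ divides $i$. For $1\le k\le K$, this has two consequences:

- Every gap between two $(k-1)$-blocks has level at least $k$.
- A $k$-block contains exactly $m-1$ gaps of level $k$, and none of higher level.

Now toss an independent fair coin for each gap. According to its coin, a gap of level $k$ is either *short*, lasting $D_{k-1}$ days, or *long*, lasting $D_k$ days.

**Lemma 4.2.** *On this random schedule, every online algorithm has $E[ALG]\ge n/2$.*

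*Proof.* Take the algorithm to be lazy. Condition on its random choices and on gaps $1,\dots,i-1$. This determines what it buys on the $i$th driving day, and leaves the remaining coins independent and fair.

Suppose it buys type $k$. A long gap between two $(k-1)$-blocks lasts at least $D_k$ days, so the permit cannot survive one. The expected number of $(k-1)$-blocks that the permit meets is therefore at most $1+\frac12+\frac14+\dots=2$. Hence it covers at most $2m^{k-1}=2C_k$ driving days in expectation, which is twice its price.

The algorithm's permits together cover all $n$ driving days. Taking expectations and summing over $i$ gives $n\le2E[ALG]$. □

**Lemma 4.3.** *On this random schedule, $E[OPT]\le n/m+n(1-2^{1-m})^K$.*

*Proof.* For $k\ge1$, call a $k$-block *dense* if its $m-1$ gaps of level $k$ are all short. Every gap inside such a block is at most $D_{k-1}$, so its first and last days are less than $m^kD_{k-1}=D_k$ apart. One type $k$ permit covers the block, at a price of $1/m$ per driving day. The dense blocks that are maximal under inclusion are disjoint, so covering all of them costs at most $n/m$.

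Cover each remaining driving day with a type 1 permit, at cost 1. A driving day lies in one $k$-block for each $k=1,\dots,K$, and each of these blocks is dense with probability $2^{1-m}$. These $K$ events depend on gaps of different levels, so they are independent. The day is therefore left over with probability $(1-2^{1-m})^K$. □

**Theorem 4.4.** *Let $K\ge16$ and $m=\lfloor\log_4K\rfloor$. On the price list above, every randomized $\alpha$-competitive algorithm has $\alpha\ge m/4$.*

*Proof.* Since $K\ge4^m$, we have $(1-2^{1-m})^K\le\exp(-2^{m+1})\le1/m$. Lemma 4.3 then gives $E[OPT]\le2n/m$. As in Yao's principle [9], average the competitive guarantee over the random schedule. With Lemma 4.2 this gives $n/2\le2\alpha n/m+\beta$. Let $n\to\infty$. □

This completes the proof of Theorem 2.1.

A biased coin gives the optimal leading constant. Make each gap long with a fixed probability $p\in(0,1)$. The same two proofs show that

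$$E[ALG]\ge pn,\qquad E[OPT]\le \frac nm+n\exp\left(-K(1-p)^{m-1}\right).$$

Choose the largest $m$ with $(1-p)^{m-1}\ge(\ln K)/K$. The exponential is then at most $1/K$, and $m\sim\ln K/\ln\frac1{1-p}$ as $K\to\infty$. Hence $\alpha\ge(1-o(1))pm$. Since $p/\ln\frac1{1-p}\to1$ as $p\to0$, the worst-case randomized ratio is at least $(1-o(1))\ln K$.

## 5 Bounds in Terms of Costs or Durations

Meyerson also expresses his bounds through the spread of the costs or of the durations. These versions follow from the same proofs. His deterministic lower bound in terms of durations was smaller by a doubly logarithmic factor; the tight order is known from [7].

**Theorem 5.1.** *Among price lists whose costs lie within a factor $R$ of one another, the worst-case competitive ratio as $R\to\infty$ is $\Theta(\log R)$ for deterministic algorithms and $\Theta(\log\log R)$ for randomized algorithms. The same holds with durations in place of costs.*

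*Proof.* Divide the types into at most $1+\log_2R$ classes, within each of which the costs (respectively, durations) differ by a factor of less than two. In the case of costs, keep only the longest type of each class. It replaces any member of its class at no more than twice the price. In the case of durations, keep only the cheapest type of each class. Two successive copies of it replace any member of its class. Either way $OPT$ at most doubles, and part 1 of Theorem 2.1 gives the upper bounds.

For $B=2$, the price list of Section 3.2 has both spreads at most $4^K$, so we may apply Theorem 3.2 with $K=\lfloor\log_4R\rfloor$. The price list of Theorem 4.4 has both spreads at most $m^{K^2}\le2^{K^3}$, so we may apply that theorem with $K=\lfloor(\log_2R)^{1/3}\rfloor$. These give the two lower bounds. □
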